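# Last-Iterate Convergence in Zero-Sum Games Via Greedy Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy weights was designed to improve the average policy of sampled regret matching. We ask what it does to the current policy. In a generic two-player zero-sum game, once any action outside the equilibrium support receives weight, the current policy converges almost surely to the Nash equilibrium. Both it and the average then converge at exactly the rate $T^{-1/2}$, and no weighting can improve one rate while keeping the other. On the remaining runs, the current policy stays away from equilibrium and the average converges at rate $O(\log\log T/T)$. Finally, a change to the line search makes the current policy converge exponentially fast, using only sampled actions and no optimism, regularization or exploration.

## Introduction

Regret matching (Blackwell 1956; Hart and Mas-Colell 2000) underlies many solvers for large games. Its guarantees concern the *average* policy. The *current* policy, or last iterate, can cycle even in small zero-sum games, and the same is true of popular variants (Lee, Kroer, and Luo 2021; Cai et al. 2025).

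Known remedies change the update rule. Extragradient and smoothed predictive versions of RM+ converge in the last iterate (Cai et al. 2025), and scale-invariant predictive versions do so at a linear rate near a unique equilibrium (Li and Huang 2026). These results use exact expected payoffs. When actions are sampled, a broad class of no-regret algorithms fails to converge even with optimism (Muthukumar, Phade, and Sahai 2020).

Zhang, Lerer, and Brown (2022) introduced **greedy weights**, which keeps the regret matching update and picks each iteration's weight by a line search. They proved an $O(T^{-1/2})$ bound for the average policy and reported large speedups under sampling. In this paper, we show that their line search also makes the current policy converge. To our knowledge, this is the first last-iterate guarantee at a mixed equilibrium for sampled regret matching with an unchanged update. We determine exactly when it happens in generic zero-sum games, and find that on those runs the $T^{-1/2}$ bound for the average is tight. We then find the optimal trade-off between the two rates over all weightings. At one end of it, the current policy converges exponentially.

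The mechanism is a randomized projection method for linear inequalities (Leventhal and Lewis 2010), with the sampled actions playing the role of the trial point in a hyperplane projection method (Solodov and Svaiter 1999). Those analyses do not apply here, because regret matching samples from its own policy and may never draw a violated inequality. Our main tool is instead the perceptron cycling theorem (Block and Levin 1970).

Our rates are asymptotic for a fixed game, and each iteration reads one exact row and column of the payoff matrix. They are therefore not directly comparable to the worst-case $\tilde O(T^{-1/2})$ last-iterate rates known for noisy payoffs with observed actions (Hait et al. 2026; Zhang 2026).

## Notation and Background

### Regret Minimization

Fix a finite game. For a joint action $\mathbf a$, the regret vector $r(\mathbf a)$ has one coordinate for each action $c$ of each player $i$, equal to $u_i(c,\mathbf a_{-i})-u_i(\mathbf a)$. Norms are Euclidean, and $D=\max_{\mathbf a}\|r(\mathbf a)\|$.

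Weighted regret matching starts from a joint action $\mathbf a_0$ of weight $W_0=1$, with $R_0=\kappa\mathbf 1+r(\mathbf a_0)$. The usual choice is $\kappa=0$. We also allow $\kappa=1$ and call such runs **seeded**.

Let $\lambda_t=(R_t)_+$. In the **current policy** $\pi_t$, each player normalizes her block of $\lambda_t$, or plays uniformly if that block is zero. Iteration $t$ samples $\mathbf a_t\sim\pi_{t-1}$, computes $r_t=r(\mathbf a_t)$, picks a finite weight $w_t\ge0$, and sets
$$R_t=R_{t-1}+w_tr_t,\qquad W_t=W_{t-1}+w_t .$$
The **average policy** $\bar\pi_t$ lists each player's weighted action frequencies. Writing $\mathcal F_t$ for the history, Blackwell's identity is
$$\mathbb E[\langle\lambda_{t-1},r_t\rangle\mid\mathcal F_{t-1}]=0.\tag{1}$$

Greedy weights picks $w_t$ to minimize $\epsilon_t=\|\lambda_t\|/W_t$. If the infimum is approached only as $w_t\to\infty$, we let it take any finite $w_t\ge W_{t-1}$. This is Algorithm 1 of Zhang, Lerer, and Brown (2022) for external regret, without their optional weight floor.

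### Equilibria in Zero-Sum Games

In a two-player zero-sum game, the row player receives $u(a,b)$, which we extend bilinearly. The exploitability of $\pi=(x,y)$ is
$$\mathrm{ex}(\pi)=\max_a u(a,y)-\min_b u(x,b).$$
We call the game **generic** if:

1. It has a unique equilibrium $\pi^*=(x^*,y^*)$.
2. No row or column contains two equal entries.
3. Neither $x^*$ nor $y^*$ is uniform on its support. In particular, neither is pure.

Almost every matrix without a pure equilibrium is generic. Let $v$ be the value, let $S_1,S_2$ be the supports, and let $S$ be their disjoint union.

Every matrix game has an equilibrium giving positive probability to every best response (Goldman and Tucker 1956). In a generic game, actions outside $S$ are therefore strictly suboptimal against $\pi^*$, and
$$\langle\pi^*,r(a,b)\rangle=u(x^*,b)-u(a,y^*)\quad\text{is zero on }S_1\times S_2\text{ and positive elsewhere.}\tag{2}$$
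Its nonnegativity is the Minty property used by Cai et al. (2025).

By (2), the **surplus** $H_t=\langle\pi^*,R_t\rangle$ is nondecreasing and at least $2\kappa$. A run **has a surplus** if $H_t>0$ for some $t$. This happens exactly when the run is seeded or some action outside $S$ receives positive weight.

Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the game and the run. All proofs appear in the Appendix.

## The Current Policy of Greedy Weights

Greedy weights is only asked to shrink the average regret. It turns out to control the cumulative regret too.

**Theorem 1.** *Run greedy weights in any finite game. Almost surely, either a pure Nash equilibrium is sampled, or $\lambda_t$ converges to a finite limit.*

In the latter case, the current policy of every player with a nonzero limit converges. In zero-sum games we can say where.

Each joint action defines an inequality $\langle\lambda,r(a,b)\rangle\ge0$, and by (2) the ray through $\pi^*$ satisfies all of them. By (1), the sampled inequality is tight on average, so any variance produces violations. The line search repairs each violation and overshoots slightly. This pulls $\lambda_t$ toward the ray, and a surplus keeps it away from the origin.

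**Theorem 2.** *Run greedy weights in a generic zero-sum game. Almost surely:*

*(a) If the run has a surplus, then $\pi_T\to\pi^*$ and*
$$0<\limsup_{T\to\infty}\sqrt T\,\mathrm{ex}(\pi_T)<\infty,\qquad \mathrm{ex}(\bar\pi_T)=\Theta(T^{-1/2}).$$

*(b) Otherwise, $\inf_T\mathrm{ex}(\pi_T)>0$ and $\mathrm{ex}(\bar\pi_T)=O(\log\log T/T)$.*

Seeded runs always fall under (a). An unseeded run in an $m\times n$ game, with $\mathbf a_0$ uniform, does so with probability at least $1-|S_1||S_2|/(mn)$. Unseeded runs in games with a fully mixed equilibrium fall under (b). Thus a single weighted play outside the support destroys the asymptotic speedup of the average and produces last-iterate convergence instead.

## Results for Other Weightings

### Exponential Convergence

The overshoot limits the speed of the current policy. Algorithm 1 controls it through a bonus $\eta_t\ge0$.

> **Algorithm 1: Greedy Weights with a Bonus**
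>
> Set $R_0=\mathbf 1+r(\mathbf a_0)$ and $U_0=0$. For $t=1,2,\dots$:
>
> 1. Choose $\eta_t$, then sample $\mathbf a_t\sim\pi_{t-1}$.
> 2. Pick $w_t\in\arg\min_{w\ge0}\ \tfrac12\|(R_{t-1}+wr_t)_+\|^2-\eta_tw$.
> 3. Set $R_t=R_{t-1}+w_tr_t$ and $U_t=U_{t-1}+r_t$.

A minimizer exists in a generic game, since every $r_t$ has a positive coordinate. The algorithm makes the same payoff queries as greedy weights and stores $O(m+n)$ numbers.

With no bonus, play could stall at the equilibrium of a smaller game. The unweighted regrets $U_t$ detect this, so we define the **switched bonus**
$$\eta_t=\begin{cases}1/t&\text{if some action $c$ has }U_{t-1}(c)>0\text{ and }R_{t-1}(c)<1/t,\\0&\text{otherwise.}\end{cases}$$

**Theorem 3.** *Run Algorithm 1 in a generic zero-sum game. Almost surely:*

*(a) With $\eta_t=t^{-p}$ and $0<p<1$, we have $\mathrm{ex}(\pi_T)=O(T^{-p})$ and $\mathrm{ex}(\bar\pi_T)=O(T^{-(1-p)})$.*

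*(b) With the switched bonus, $\mathrm{ex}(\pi_T)=O(e^{-\nu T})$, where $\nu>0$ depends only on the game.*

### Current vs Average Policies

These pairs of rates cannot be improved, even by weights chosen with full knowledge of the game.

**Theorem 4.** *In a generic zero-sum game, consider any run with any weights. If $\pi_t\to\pi^*$, then*
$$\liminf_{T\to\infty}\ \mathrm{ex}(\bar\pi_T)\Big(1+\sum_{t\le T}\mathrm{ex}(\pi_t)\Big)>0 .$$

If both policies converge polynomially, their exponents therefore sum to at most one. Greedy weights sits at the midpoint of this frontier, and Theorem 3(a) attains every pair of positive exponents on it. If the current policy converges exponentially, the weighted average cannot converge to equilibrium at all.

### Pure vs Mixed Policies

One can also run regret matching without sampling, replacing $r_t$ by its expectation under $\pi_{t-1}$ and averaging the mixed policies. This removes the effect we have described.

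**Theorem 5.** *In a generic zero-sum game, suppose that both $\pi_t$ and $\bar\pi_t$ converge to $\pi^*$ under some weights. With sampling, $w_t\to0$. Without sampling, $\pi_t=\pi^*$ for all large $t$.*

The first statement excludes uniform weights and the linear weights of Brown and Sandholm (2019). The second says that without sampling, no weights achieve both kinds of convergence unless they hit the equilibrium exactly.

## Conclusions and Future Work

A line search turns the sampling noise of regret matching into a source of last-iterate convergence. In generic zero-sum games, we identified the runs on which this occurs, the resulting rates, and the best rates available to any weighting.

Several questions remain. Our proofs do not cover degenerate games or a weight floor, and they give no useful bound on the time before the asymptotic rates set in. Theorem 1 holds for any number of players, but we have identified its limit only in the two-player zero-sum case.

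## References

Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

Block, H. D.; and Levin, S. A. 1970. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS* 26.

Brown, N.; and Sandholm, T. 2019. Solving imperfect-information games via discounted regret minimization. *AAAI*.

Cai, Y.; Farina, G.; Grand-Clément, J.; Kroer, C.; Lee, C.-W.; Luo, H.; and Zheng, W. 2025. Last-iterate convergence properties of regret-matching algorithms in games. *ICLR*. arXiv:2311.00676.

Goldman, A. J.; and Tucker, A. W. 1956. Theory of linear programming. In *Linear Inequalities and Related Systems*.

Hait, S.; Li, P.; Luo, H.; and Zhang, M. 2026. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363.

Hart, S.; and Mas-Colell, A. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68.

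Lee, C.-W.; Kroer, C.; and Luo, H. 2021. Last-iterate convergence in extensive-form games. *NeurIPS*.

Leventhal, D.; and Lewis, A. S. 2010. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.* 35.

Li, B.; and Huang, L. 2026. Why last-iterate scale-invariant regret matching converges linearly? arXiv:2609.38162.

Muthukumar, V.; Phade, S.; and Sahai, A. 2020. On the impossibility of convergence of mixed strategies with optimal no-regret learning. arXiv:2012.02125.

Solodov, M. V.; and Svaiter, B. F. 1999. A new projection method for variational inequality problems. *SIAM J. Control Optim.* 37.

Zhang, H.; Lerer, A.; and Brown, N. 2022. Equilibrium finding in normal-form games via greedy regret minimization. *AAAI*. arXiv:2204.04826.

Zhang, Y. 2026. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656.

# Appendix

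We use two standard facts about uniformly bounded adapted sequences $X_t$. Both hold almost surely.

- **(P1)** If $X_t\ge0$, then $\sum X_t=\infty$ if and only if $\sum\mathbb E[X_t\mid\mathcal F_{t-1}]=\infty$.
- **(P2)** $\frac1T\sum_{t\le T}(X_t-\mathbb E[X_t\mid\mathcal F_{t-1}])\to0$.

## A. Paths with Finitely Many Directions

Part (i) below is a continuous form of the perceptron cycling theorem. We include a proof for completeness.

**Lemma 1.** *For every finite set $V$ of vectors there is a constant $C$ with the following property. Let $\eta\ge0$, and let $z$ be a continuous piecewise linear path on $[0,\tau]$ with velocities in $V$.*

*(i) If $\langle z,\dot z\rangle\le\eta$ throughout, then $\|z(\tau)\|\le\|z(0)\|+C\eta$.*

*(ii) If $|\langle z,\dot z\rangle|\le\eta$ throughout, then $\|z(\tau)-z(0)\|\le C\eta$.*

*Proof.* Let $D$ bound the norms in $V$. We first treat sequences $z_{j+1}=z_j+d_j$ with $d_j\in V$. For every $\theta\ge0$ we claim:

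- (I) If all $\langle z_j,d_j\rangle\le\theta$, then $\|z_j\|^2\le\|z_0\|^2+M(V,\theta)$.
- (II) If all $|\langle z_j,d_j\rangle|\le\theta$, then $\|z_j-z_0\|\le N(V,\theta)$.

For a given $V$, (I) for all $\theta$ implies (II). Suppose $N_l$ bounds the displacement of sequences using at most $l$ distinct vectors, starting from $N_0=0$. In a sequence using at most $l+1$, the first use of a vector $d$ shows that $|\langle z_0,d\rangle|\le\theta+DN_l$. Applying (I) to $z_j-z_0$ gives $N_{l+1}=M(V,2\theta+DN_l)^{1/2}$.

We prove (I) by induction on $|V|$, the empty case being trivial. By Pythagoras, assume $z_0\in\operatorname{span}V$. Cut the sequence into blocks, ending each block as soon as it has used all of $V$. All steps of a block except the last come from a proper subset of $V$. So over any consecutive steps within a block, $\|z\|^2$ rises by at most
$$M'=\max_{V'\subsetneq V}M(V',\theta)+2\theta+D^2 .$$

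Put $K=M'+D^2$ and consider a complete block. If it has a step with $\langle z_j,d_j\rangle\le-K$, the block changes $\|z\|^2$ by at most $2M'-2K+D^2\le0$. Otherwise all its steps have $|\langle z_j,d_j\rangle|\le K$. Then (II) for proper subsets shows that every step starts within a constant $N'$ of the block's first point $z$. Hence $|\langle z,d\rangle|\le K+DN'$ for all $d\in V$, which bounds $\|z\|$ by a constant $\rho$.

Blocks therefore start with squared norm at most $\max(\|z_0\|^2,\rho^2+M')$. This proves (I) with $M=\rho^2+2M'$.

For paths, rescale space and time so that $\eta=1$. The case $\eta=0$ follows by taking limits. Let $\ell_d$ be the time spent so far with velocity $d$, and put $\tilde z=z(0)+\sum_d\lfloor\ell_d\rfloor d$. Then $\|\tilde z-z\|\le|V|D$, and $\tilde z$ jumps by $d$ only when $z$ has just moved with velocity $d$. Apply (I) or (II) to $\tilde z$ with $\theta=1+|V|D^2$. ∎

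## B. Convergence Proof for Theorem 1

Let $f_t(w)=\frac12\|(R_{t-1}+wr_t)_+\|^2$. Its derivative $\langle(R_{t-1}+wr_t)_+,r_t\rangle$ is nondecreasing and $D^2$-Lipschitz. For $\eta_t\ge0$, call iteration $t$ an **$\eta_t$-step** if
$$\langle\lambda_t,r_t\rangle\ge\eta_t,\quad\text{with equality when }w_t>0 .$$
This is the optimality condition in Algorithm 1. Differentiating $f_t(w)/(W_{t-1}+w)^2$ shows that a greedy weights iteration whose minimum is attained is an $\eta_t$-step with
$$\eta_t=\|\lambda_t\|^2/W_t=\epsilon_t\|\lambda_t\|.\tag{3}$$

Join $\lambda_{t-1}$ to $\lambda_t$ by the path $z=(R_{t-1}+wr_t)_+$, for $0\le w\le w_t$. Its velocities are regret vectors with some coordinates set to zero. These form a finite set, and from now on $C$ is its constant from Lemma 1.

Put $g_t=(-\langle\lambda_{t-1},r_t\rangle)_+$. Since $\langle z,\dot z\rangle=f_t'(w)$, an $\eta_t$-step has three properties:

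- **(B1)** $D^2w_t\ge(\eta_t-\langle\lambda_{t-1},r_t\rangle)_+$.
- **(B2)** $-g_t\le\langle z,\dot z\rangle\le\eta_t$ along its path.
- **(B3)** Its path reaches $w=g_t/D^2$, where $\|z\|^2\le\|\lambda_{t-1}\|^2-g_t^2/D^2$.

**Lemma 2.** *Suppose all late iterations are $\eta_t$-steps with $\eta_t\to0$. Then $\lambda_t$ has a finite limit $\lambda_\infty$. If $\mathbf a$ is sampled infinitely often, then $\langle\lambda_\infty,r(\mathbf a)\rangle\ge0$. Equality holds if $\mathbf a$ receives positive weight infinitely often.*

*Proof.* For large $s<t$, Lemma 1(i) gives $\|\lambda_t\|\le\|\lambda_s\|+C\sup_{j>s}\eta_j$. Hence $\|\lambda_t\|$ converges. Applying Lemma 1(i) from the point in (B3) gives
$$\|\lambda_t\|\le(\|\lambda_{t-1}\|^2-g_t^2/D^2)^{1/2}+C\eta_t ,$$
so $g_t\to0$. By (B2) and Lemma 1(ii), $\lambda_t$ is Cauchy. The remaining claims are limits of the step condition. ∎

*Proof of Theorem 1.* The greedy objective is convex in $\gamma=w/(W_{t-1}+w)$. If its infimum is not attained, it is decreasing, and our convention takes $\gamma\ge1/2$. So the chosen weight always does at least as well as $\gamma=0$ and $\gamma=1/(t+1)$.

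The first comparison shows that $\epsilon_t$ is nonincreasing. The second, with (1) and $\|(p+q)_+\|\le\|p_++q\|$, gives
$$(t+1)^2\,\mathbb E\epsilon_t^2\le t^2\,\mathbb E\epsilon_{t-1}^2+D^2 .$$
Thus $\epsilon_t\to0$ almost surely.

If no pure equilibrium is sampled, then $\|(r_t)_+\|$ is bounded away from zero. This is the limit of the objective as $w\to\infty$, so the minimum is attained once $\epsilon_{t-1}$ is small enough. Take $s$ beyond that point with $C\epsilon_s\le1/2$, and let $B_t=\max_{s\le j\le t}\|\lambda_j\|$. By (3) and Lemma 1(i), $B_t\le\|\lambda_s\|+C\epsilon_sB_t$. Hence
$$\|\lambda_t\|\le2\|\lambda_s\|\qquad(t\ge s).\tag{4}$$
So $\eta_t\to0$, and Lemma 2 applies. ∎

## C. Properties of Generic Zero-Sum Games

From now on the game is generic. Any $\lambda\ge0$ can be written as $(\alpha x,\beta y)$ with policies $x,y$, and then
$$\langle\lambda,r(a,b)\rangle=\alpha\big(u(x,b)-u(a,b)\big)+\beta\big(u(a,b)-u(a,y)\big).\tag{5}$$
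Statements about one player below apply symmetrically to the other.

**(F1)** *If $p$ is supported on $S_1$, has sum $\alpha$, and satisfies $u(p,b)=\alpha v$ on $S_2$, then $p=\alpha x^*$.*

Otherwise, since columns outside $S_2$ are strictly suboptimal, $x^*+\delta(p-\alpha x^*)$ would be a second optimal policy for small $\delta$. It follows that $\pi^*$ is the only equilibrium of the game restricted to $S_1\times S_2$, because any optimal row policy there earns exactly $v$ against each column of $S_2$.

**(F2)** *Let $Z$ be the cone of vectors orthogonal to $\pi^*$ and nonnegative outside $S$. There is $\mu\in(0,D)$ such that*
$$\min_{(a,b)\in S_1\times S_2}\langle\zeta,r(a,b)\rangle\le-\mu\|\zeta\|\qquad(\zeta\in Z).$$

By compactness, it suffices to show that $\zeta=(p,q)\in Z$ vanishes if all these inner products are nonnegative. The mean of $r$ under $\pi^*$ is zero on $S$ and negative outside $S$. So $\zeta$ vanishes outside $S$, and all the inner products are zero.

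Let $\alpha,\beta$ be the sums of $p,q$. Averaging over $a\sim x^*$ gives $u(p,b)=\alpha v$ on $S_2$, so $p=\alpha x^*$. Likewise $q=\beta y^*$. The inner products now equal $(\alpha-\beta)(v-u(a,b))$, so $\alpha=\beta$. Orthogonality gives $\zeta=0$.

**(F3)** *$\mathrm{ex}(\pi)$ lies between two positive constant multiples of $\|\pi-\pi^*\|$.*

It is convex and piecewise linear on a polytope, with its only zero at $\pi^*$.

**(F4)** *We have*
$$\mathrm{ex}(\bar\pi_t)=\frac{\max_aR_t(a)+\max_bR_t(b)-2\kappa}{W_t}\le2\epsilon_t .$$
*If $\epsilon_t$ is below a constant of the game, then $R_t<0$ outside $S$.*

The identity holds because the realized payoffs cancel. For a row $c\notin S_1$, comparison with the $x^*$-average of the row regrets gives $R_t(c)/W_t\le\epsilon_t+u(c,\bar y_t)-v$. By (F3), this is negative for small $\epsilon_t$.

## D. The Limit and the Local Rate

Both lemmas in this section hold almost surely on the event that the hypothesis of Lemma 2 holds.

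**Lemma 3.** *Write $\lambda_\infty=(\alpha x,\beta y)$.*

*(i) If $\alpha,\beta>0$, no action sampled infinitely often is a profitable deviation from $(x,y)$. If also $(x,y)=\pi^*$, then $\alpha=\beta$.*

*(ii) If $\alpha>0=\beta$, then $x$ is a single row, and every other row receives positive weight only finitely often.*

*(iii) If $\lambda_\infty\ne0$ and $W_t\to\infty$, then $\lambda_\infty=h\pi^*$ for some $h>0$.*

*Proof.* (i) Here $\pi_t\to(x,y)$. Suppose row $a$ is sampled infinitely often. By (P1), so is $(a,b)$ whenever $y(b)>0$. By Lemma 2, (5) is nonnegative at these pairs. Averaging over $b\sim y$ gives $u(a,y)\le u(x,y)$.

If $(x,y)=\pi^*$, every pair in $S_1\times S_2$ is sampled infinitely often, so $(\alpha-\beta)(v-u(a,b))\ge0$ there. The second factor takes both signs, so $\alpha=\beta$.

(ii) Some column $b$ is sampled infinitely often. By (P1), so is $(a,b)$ whenever $x(a)>0$. By (5), $u(x,b)\ge u(a,b)$ for all such $a$. The entries of column $b$ are distinct, so $x$ is pure. For every other row, (5) is nonzero in every column, and Lemma 2 applies.

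(iii) Here $\epsilon_t\to0$. By (F3) and (F4), $\bar\pi_t\to\pi^*$ and $\lambda_\infty$ vanishes outside $S$. Since $W_t\to\infty$, every action of $S$ receives positive weight infinitely often. Both supports have at least two actions, so (ii) forces $\alpha,\beta>0$. By (i), $(x,y)$ is an equilibrium of the restricted game. By (F1) it equals $\pi^*$, and (i) gives $\alpha=\beta$. ∎

**Lemma 4.** *There is $\nu>0$, depending only on the game, such that if $\lambda_\infty=h\pi^*$ with $h>0$, then for large $T$,*
$$\|\lambda_T-h\pi^*\|+\mathrm{ex}(\pi_T)=O\Big(e^{-\nu T}+\max_{T/2<t\le T}\eta_t\Big),\qquad W_T\ge\nu T\min_{T/2<t\le T}\eta_t .$$

*Proof.* By Lemma 2 and (2), eventually only pairs in $S_1\times S_2$ receive weight, so $H_t$ is eventually constant. All regrets in $S$ are eventually positive, so this constant is $h\|\pi^*\|^2$. From then on, the path $\zeta=z-h\pi^*$ lies in $Z$ and
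$$\|z\|^2=h^2\|\pi^*\|^2+\|\zeta\|^2 .$$
In particular, $\langle\zeta,\dot\zeta\rangle=\langle z,\dot z\rangle\le\eta_t$.

Call iteration $t$ *good* if it samples a minimizer of $\langle\lambda_{t-1},r(\cdot)\rangle$ over $S_1\times S_2$. Since $\pi_t\to\pi^*$, this eventually has conditional probability at least $p_0=\frac12\min_{S_1\times S_2}x^*(a)y^*(b)$. By (P2), the interval $(T/2,T]$ eventually contains at least $p_0T/3$ good iterations.

At a late good iteration, (2) and (F2) give
$$\langle\lambda_{t-1},r_t\rangle\le-\mu\|\lambda_{t-1}-h\pi^*\|.$$
By (B1), $w_t\ge\eta_t/D^2$, which proves the bound on $W_T$.

By (B3), the path of such an iteration begins with a segment that multiplies $\|\zeta\|$ by at most $q=(1-\mu^2/D^2)^{1/2}$. By Lemma 1(i), each stretch before, between or after these segments adds at most $C\max\eta_t$. Therefore
$$\|\lambda_T-h\pi^*\|\le q^{p_0T/3}\|\lambda_{\lfloor T/2\rfloor}-h\pi^*\|+\frac{C}{1-q}\max_{T/2<t\le T}\eta_t .$$
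Normalization is Lipschitz near $h\pi^*$, so the bound on $\mathrm{ex}(\pi_T)$ follows. ∎

## E. Proofs for Theorems 4 and 5

*Proof of Theorem 4.* Neither equilibrium policy is uniform. So for large $t$ we have $\lambda_t=(\alpha_tx_t,\beta_ty_t)$, with all coordinates in $S$ positive. Then
$$H_t=\alpha_t\langle x^*,x_t\rangle+\beta_t\langle y^*,y_t\rangle=\Theta(\alpha_t+\beta_t),\qquad H_t>0.$$
Nonuniformity also gives $\max_ax^*(a)>\|x^*\|^2$, and likewise for $y^*$. Hence the two maxima in (F4) eventually sum to at least $(1+\delta)H_t$ for some $\delta>0$. Since $H_t\ge2\kappa$,
$$\mathrm{ex}(\bar\pi_t)\ge\delta H_t/W_t .\tag{6}$$

Let $Q$ restrict a vector to $S_1$ and then project it orthogonally to $x^*$. By (F3), $\|QR_t\|=O(H_t\,\mathrm{ex}(\pi_t))$. For $a\in S_1$, the restriction of $r(a,b)$ to $S_1$ is zero at $a$ and nonzero elsewhere, so $Qr(a,b)\ne0$. An iteration in $S_1\times S_2$ therefore has
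$$w_t=O\big(H_t(\mathrm{ex}(\pi_{t-1})+\mathrm{ex}(\pi_t))\big).\tag{7}$$
Every other iteration has $w_t=O(H_t-H_{t-1})$ by (2). Summing gives $W_T=O\big(H_T(1+\sum_{t\le T}\mathrm{ex}(\pi_t))\big)$. Combine this with (6). ∎

*Proof of Theorem 5.* By linearity, (F4) and (6) also hold without sampling. In either case (6) gives $H_t/W_t\to0$, and hence $\epsilon_t\to0$. By (F4), $\lambda_t$ eventually has support exactly $S$. Then $H_t$ equals a constant $H>0$. With sampling, (7) gives $w_t\to0$.

Without sampling, each player's block of $r_t$ is orthogonal to her block of $\lambda_{t-1}$. The norms of the blocks $\lambda_t^1,\lambda_t^2$ are therefore eventually nondecreasing, and so is
$$G_t=\|x^*\|\|\lambda^1_t\|+\|y^*\|\|\lambda^2_t\|-H .$$
By Cauchy–Schwarz, $G_t\ge0$, with equality only if $\pi_t=\pi^*$. The blocks are bounded and $\pi_t\to\pi^*$, so $G_t\to0$. Thus $G_t=0$ for all large $t$. ∎

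## F. Convergence Proof for Theorem 2

### Runs with a surplus

There is no pure equilibrium, so Appendix B shows that Lemma 2 applies. Since $\langle\pi^*,\lambda_t\rangle\ge H_t$, we have $\lambda_\infty\ne0$ and $W_t=\|\lambda_t\|/\epsilon_t\to\infty$. Lemma 3(iii) gives $\lambda_\infty=h\pi^*$.

By (3), $\eta_t=\Theta(1/W_t)$. The second bound of Lemma 4 then gives $W_T^2=\Omega(T)$, so $\eta_t=O(t^{-1/2})$. Its first bound shows that $\|\lambda_t-h\pi^*\|$ and $\mathrm{ex}(\pi_t)$ are $O(t^{-1/2})$. By (F4), $\mathrm{ex}(\bar\pi_t)=O(t^{-1/2})$ as well.

Both lower bounds now follow from Theorem 4. First, $\sum_{t\le T}\mathrm{ex}(\pi_t)=O(\sqrt T)$ forces $\mathrm{ex}(\bar\pi_T)=\Omega(T^{-1/2})$. Second, $\mathrm{ex}(\pi_t)=o(t^{-1/2})$ would make the product in that theorem tend to zero.

### Runs without a surplus

Here $\kappa=0$ and $H_t=0$, so at each time some action of $S$ has nonpositive regret. Either it has probability zero or its player is playing uniformly. Thus $\pi_t$ stays a fixed distance from $\pi^*$, and (F3) bounds $\mathrm{ex}(\pi_t)$ below.

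The rate of the average comes from the following claim.

**Claim.** *There are constants $\epsilon^\circ,\delta,p,L>0$ with the following property. Suppose $H_s=0$ and $0<\epsilon_s\le\epsilon^\circ$ at a stopping time $s$. Then, with conditional probability at least $p$, we reach $\epsilon_t\le(1-\delta)\epsilon_s$ within $L/\epsilon_s$ further iterations.*

*Step 1: choosing a target action.* Let $\mathcal K$ be the compact set of nonnegative unit vectors that vanish outside $S$ and on at least one action of $S$. For $0<\theta\le1$, call $c\in S$ a *$\theta$-target* at $\lambda'\ge0$ if a sample from the policy of $\lambda'$ satisfies
$$\Pr\big(c\text{ is played and }\langle\lambda',r\rangle\le\theta\big)\le\theta^{-1}\Pr\big(\langle\lambda',r\rangle\le-\theta\big).\tag{8}$$
This property is preserved when $\theta$ decreases.

Each $\lambda=(\alpha x,\beta y)\in\mathcal K$ has an action that is a $\theta$-target throughout a neighborhood of $\lambda$, for some $\theta$. Up to symmetry there are three cases.

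1. If $\alpha,\beta>0$, then $(x,y)\ne\pi^*$. By (F1), some $c\in S$, say a row, is a profitable deviation. By (5), $\langle\lambda,r(c,b)\rangle<0$ for some $b$ with $y(b)>0$. Both strict inequalities persist nearby. The players sample independently, so (8) holds for small $\theta$.
2. If $\beta=0$ and $x$ is not pure, each column $b$ has a row $a$ with $x(a)>0$ and $\langle\lambda,r(a,b)\rangle<0$. For small $\theta$, the probability on the right of (8) is bounded below nearby. Any $c\in S$ works.
3. If $\beta=0$ and $x$ is pure, let $c$ be another row of $S_1$. For small $\theta$, we have $|\langle\lambda',r(c,b)\rangle|>\theta$ nearby for all $b$. The left event in (8) is then contained in the right one.

By compactness, there is one $\theta$ with $C\theta\le1/2$ such that each $\lambda\in\mathcal K$ has a $\theta$-target valid at all points within distance $C\theta$.

*Step 2: steep iterations make progress.* Write $\epsilon=\epsilon_s$, and take $\epsilon^\circ$ small enough for each use below. Multiply all weights of the run by a constant so that $\|\lambda_s\|=1$ and $W_s=1/\epsilon$. By (F4), $\lambda_s\in\mathcal K$. Let $c$ be its target. By (3) and (4), for all $t>s$ we have $\|\lambda_t\|\le2$ and $\eta_t\le2\epsilon\le\theta$.

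Call iteration $t$ *steep* if $g_t\ge\theta$. Comparing the greedy weight with the weight in (B3) shows that a steep iteration has
$$\epsilon_t^2\le\big(1-\theta^2/(4D^2)\big)\epsilon_{t-1}^2 .$$
This defines $\delta$.

Let $\sigma$ be the first iteration after $s$ that is steep or gives $c$ positive weight. By (B2) and Lemma 1(ii),
$$\|\lambda_t-\lambda_s\|\le C\theta\le1/2\qquad(s\le t<\sigma).$$
Positive weight requires $\langle\lambda_{t-1},r_t\rangle\le\eta_t\le\theta$. So on $\{s<t\le\sigma\}$, (8) gives
$$\Pr(\sigma=t\mid\mathcal F_{t-1})\le(1+\theta^{-1})\Pr(t\text{ is steep}\mid\mathcal F_{t-1}).\tag{9}$$

*Step 3: bounding $\sigma$.* The total weight of $c$ is $W_t\bar\pi_t(c)$. By (F3), (F4) and $\|\lambda_t\|\le2$, it differs from $W_t\pi^*(c)$ by at most a constant of the game. It does not change before $\sigma$. So there is a constant $L_0$ such that, for $s<t<\sigma$,
$$W_t\le W_s+L_0\le2/\epsilon,\qquad \eta_t=\|\lambda_t\|^2/W_t\ge\epsilon/8 .$$

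Put $X_t=(\epsilon/8-\langle\lambda_{t-1},r_t\rangle)_+$. By (1), its conditional mean is at least $\epsilon/8$. By (B1), $X_t\le D^2w_t$ for $s<t<\sigma$, and always $X_t\le1+2D$. Hence
$$\frac\epsilon8\,\mathbb E[\sigma-s\mid\mathcal F_s]\le\mathbb E\Big[\sum_{s<t\le\sigma}X_t\,\Big|\,\mathcal F_s\Big]\le D^2L_0+1+2D .$$
By Markov's inequality, $\sigma-s\le L/\epsilon$ with probability at least $1/2$, for a constant $L$. Summing (9), a steep iteration occurs by then with probability at least $\theta/4$. This proves the claim.

To finish, let $e_j=(1-\delta)^j\epsilon^\circ$, and let $s_j$ be the first time that $\epsilon_t\le e_j$. Applying the claim in consecutive windows gives
$$\Pr\big(\text{no surplus, and }s_{j+1}-s_j>N\lceil L/e_{j+1}\rceil\big)\le(1-p)^N .$$
Take $N=\lceil(2/p)\log j\rceil$. By Borel–Cantelli, $s_j=O(e_j^{-1}\log j)$ on almost every run without a surplus.

For $s_j\le T<s_{j+1}$, this gives $\epsilon_T\le e_j=O(\log j/T)$. Either $e_j\le1/T$ or $j=O(\log T)$. In both cases $\epsilon_T=O(\log\log T/T)$, and (F4) completes the proof. ∎

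## G. Convergence Proof for Theorem 3

Both bonuses satisfy $\eta_t\le1$ and $\eta_t\to0$. So Lemma 2 applies, and Lemma 1(i) gives $\|\lambda_t\|\le\|\lambda_0\|+C$. Since $H_t\ge2$, we have $\lambda_\infty\ne0$.

The right side of (B1) is uniformly bounded, and by (1) its conditional mean is at least $\eta_t$. By (P1), $W_t\to\infty$ whenever $\sum\eta_t=\infty$. In that case Lemma 3(iii) gives $\lambda_\infty=h\pi^*$. Part (a) now follows from Lemma 4 and (F4).

For part (b), we first show that $\lambda_\infty=h\pi^*$ also when $\sum\eta_t<\infty$. Write $\lambda_\infty=(\alpha x,\beta y)$.

Suppose $\beta=0$. By Lemma 3(ii), $x$ is a single row $a$, and eventually no other row receives weight. Let $b$ be the unique best response to $a$. Then $R_t(b)$ is eventually nondecreasing. Its positive part tends to zero, so eventually $R_t(b)\le0$ and $y_t(b)\le1/2$. The conditional mean of $r_t(b)$ is therefore eventually bounded below by a positive constant. By (P2), $U_t(b)\to\infty$. Hence $\eta_t=1/t$ for all large $t$, a contradiction. The case $\alpha=0$ is symmetric.

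So $\alpha,\beta>0$ and $\pi_t\to(x,y)$. By (P2), $U_t(c)/t$ converges to the gain from deviating to $c$ at $(x,y)$. If this gain is positive, the definition of the bonus gives
$$\eta_t+\lambda_{t-1}(c)\ge1/t\qquad\text{for all large }t.$$
Then $\sum_t\pi_t(c)=\infty$, so $c$ is sampled infinitely often by (P1). This contradicts Lemma 3(i). Thus $(x,y)=\pi^*$, and Lemma 3(i) gives $\alpha=\beta$.

We have shown that $\lambda_\infty=h\pi^*$ with $h>0$ almost surely. For $c\in S$, $R_t(c)$ has a positive limit. For $c\notin S$, $U_t(c)/t$ has a negative limit by (P2). So eventually no action triggers the bonus, and $\eta_t=0$ from then on. Lemma 4 gives $\mathrm{ex}(\pi_T)=O(e^{-\nu T})$. ∎
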